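\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\def\mE{\mathcal E}
\def\mS{\mathcal S}
\def\mY{\mathbb Y}
\def\mL{\mathcal L}
\def\wh{\widehat}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Asymptotic Normality for Subnetwork Estimation in Spatial Autoregressive Models}
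\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A spatial autoregressive (SAR) model on a very large network can be fitted by applying the quasi-maximum likelihood estimator (QMLE) to a subnetwork and ignoring the edges that cross its boundary. Li, Wang, Lan and Wang (2023) showed that the resulting estimator is asymptotically normal when those edges carry little weight. Their proof rests on eighteen separate terms and a Markov chain mixing bound. We give a short proof. It starts from the fact that the profiled likelihood depends on the data through only two scalars. One perturbation bound removes the boundary from both, and one deterministic inequality places every global maximizer within $O_p(n^{-1/2})$ of the true parameter. The proof needs only four moments of the errors, and it shows that the connectivity condition of the original theorem can be deleted. The only limit theorem quoted is the martingale central limit theorem.
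\end{abstract}

\noindent{\bf KEY WORDS:} Arithmetic--Geometric Mean Inequality; Network Sampling; Quasi-maximum Likelihood Estimator; Spatial Autoregressive Model

\csection{INTRODUCTION}

Responses observed on a network tend to be correlated along its edges. The spatial autoregressive (SAR) model measures this dependence by a single coefficient, which is usually estimated by the quasi-maximum likelihood estimator (QMLE). On a very large network, however, the likelihood is expensive to evaluate, and most of the responses may be unobserved. It is then natural to fit the model to a subnetwork of $n$ nodes. The fitted model is misspecified, because it omits the edges between sampled and unsampled nodes.

For a fully observed network, the standard asymptotic theory is due to Lee (2004). It assumes an asymptotic identification condition, and it uses the central limit theorem of Kelejian and Prucha (2001), which requires more than four moments. Hillier and Martellosio (2018) give conditions under which the profiled likelihood has a single peak, and Liu, Xu and Lee (2022) obtain consistency from concavity after a reparametrization. Lee and Yu (2016) and Martellosio (2022) study when the covariance matrix of a fixed network identifies the coefficient. For imperfectly observed networks, Lewbel, Qu and Tang (2019) show that instrumental variable estimators tolerate a limited number of wrong links. Li and Lunde (2026) treat sampled nodes of a random network, but their target is the mean response.

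The QMLE on a subnetwork was analyzed by Li, Wang, Lan and Wang (2023), hereafter LWLW. Their main theorem states that it is $\sqrt n$-consistent and asymptotically normal, and theirs is the only proof we know. That proof treats the variance estimator, the score and the Hessian in turn. It splits each into six terms, and leaves nine of the eighteen to analogy. It also bounds powers of the weighting matrix through the stationary distribution of a Markov chain. Finally, it passes from a local to a global maximizer by concavity of the likelihood, which can fail.

In this work we prove the theorem from three short lemmas. The first bounds the determinant in the likelihood by a quadratic polynomial over the whole parameter range. Consistency and the rate then follow together, in one line. The second shows that the omitted edges are negligible in every bounded quadratic form, and it replaces the eighteen terms. The third is a central limit theorem for one quadratic form, in which a bound on row and column sums replaces the Markov chain argument. No assumption on identification, concavity or connectivity is added or used beyond the nonzero information that appears in the limiting variance.

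Several devices are borrowed. The refinement of the arithmetic--geometric mean inequality in Lemma 1 is that of Aldaz (2009). The rest of that lemma is a quantitative counterpart of the identification results cited above, and its use is the usual ``basic inequality'' argument of M-estimation (van de Geer, 2000). The block elimination in Lemma 2 also appears in LWLW. The martingale decomposition in Lemma 3 is classical, and is used by Kelejian and Prucha (2001) and by LWLW.

Section 2 describes the estimator and states the theorem, and Section 3 gives some closing remarks. Appendix A contains the complete proof. Appendix B, which the proof does not use, explains how one condition of LWLW has to be read.

\csection{THE METHODOLOGY}

\csubsection{Subnetwork QMLE}

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ be a nonrandom adjacency matrix with $a_{ii}=0$ and $d_i=\sum_ja_{ij}>0$. We say that $i$ follows $j$ if $a_{ij}=1$. With $W=(a_{ij}/d_i)$, the SAR model is
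\begin{equation}\label{model}
\mY=\rho W\mY+\mE,\qquad |\rho|<1.
\end{equation}
The entries $\varepsilon_i$ of $\mE$ are independent draws from a fixed distribution with mean $0$, variance $\sigma^2>0$ and fourth moment $\mu_4$.

The subnetwork consists of the first $n$ nodes. Partition $\mY$ into $\mY_1,\mY_2$ and $\mE$ into $\mE_1,\mE_2$, and let $W_{11},W_{12},W_{21},W_{22}$ be the corresponding blocks of $W$. Up to an additive constant, the working profiled log-likelihood is
\[
\mL_{\mS}(r)=\ln\big|\det(I-rW_{11})\big|-\frac n2\ln\big\|(I-rW_{11})\mY_1\big\|^2 .
\]
The subnetwork QMLE $\wh\rho_{\mS}$ is any global maximizer of $\mL_{\mS}$ on $[-1,1]$. We will show that, with probability tending to one, maximizers exist and all of them lie near $\rho$. Maximizing over $(-1,1)$, or over a smaller interval with $\rho$ in its interior, therefore makes no asymptotic difference.

\csubsection{The Asymptotic Theory}

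We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|B\|_F^2=\tr(B^\top B)$. In this notation the conditions of LWLW are as follows.

\begin{itemize}
\item[(C1)] {\sc (Network Connectivity)} The Markov chain with transition matrix $W$ is irreducible and aperiodic. Its stationary distribution $\pi$ satisfies $\pi^\top\pi=O(N^{-1+\tau})$ for some $0\le\tau<1/2$.
\item[(C2)] {\sc (Network Structure)} For a constant $C_{\max}$, we have $\max_j\sum_ia_{ij}\le C_{\max}$.
\item[(C3)] {\sc (Subnetwork Structure)} With $c_{\min}=\min_{i=1,2}\|(I-\rho W_{ii})^{-1}\|^{-2}$, we have (C3.1) $|\rho|\,\|W_{12}\|\,\|W_{21}\|<c_{\min}$ and (C3.2) $\|W_{12}\|_F^2+\|W_{21}\|_F^2=o(\sqrt n)$.
\end{itemize}

Throughout their Appendices A.4--A.6, LWLW treat $c_{\min}$ as a positive constant. We likewise take it as part of (C3) that $c_{\min}$ is bounded away from zero. Appendix B shows that their theorem would be false without this convention.

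\begin{theorem}\label{main}
Assume (C2), (C3) and $\mu_4<\infty$. Let $M=W_{11}(I-\rho W_{11})^{-1}$ and $\kappa=\mu_4/\sigma^4$, and let
\begin{align*}
\sigma_{1\mS}^2&=\lim_{n\to\infty}\Big[(1-\kappa)\frac{\tr^2(M)}{n^2}+\frac{\tr(M^\top M)+\tr(M^2)}{n}+(\kappa-3)\frac{\tr\{\diag^2(M)\}}{n}\Big],\\
\sigma_{2\mS}^2&=\lim_{n\to\infty}\Big[\frac{\tr(M^\top M)+\tr(M^2)}{n}-\frac{2\tr^2(M)}{n^2}\Big].
\end{align*}
Then $\sqrt n(\wh\rho_{\mS}-\rho)\to_dN(0,\sigma_{2\mS}^{-4}\sigma_{1\mS}^2)$ as $n\to\infty$.
\end{theorem}

This is Theorem 1 of LWLW with (C1) removed. As there, the statement presupposes that the two limits exist and that $\sigma_{2\mS}^2\neq0$. The second bracket equals $\|M+M^\top-2n^{-1}\tr(M)I\|_F^2/(2n)$, so $\sigma_{2\mS}^2$ is then positive. We have corrected three misprints. The printed statement has $\mu_4/\sigma^2$ in place of $\kappa$, omits the last factor $1/n$ in $\sigma_{1\mS}^2$, and reverses the sign of $\sigma_{2\mS}^2$. The formulas above are the ones that the calculations of LWLW produce.

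The proof in Appendix A is organized around the following form of the likelihood. Let $e=(I-\rho W_{11})\mY_1$ be the residual vector at the true parameter, and put
\[
\wh m_1=\frac{e^\top Me}{\|e\|^2},\qquad \wh m_2=\frac{\|Me\|^2}{\|e\|^2},\qquad m_1=\frac{\tr(M)}n,\qquad m_2=\frac{\|M\|_F^2}n .
\]
Since $I-(\rho+t)W_{11}=(I-tM)(I-\rho W_{11})$, we have
\begin{equation}\label{ratio}
\mL_{\mS}(\rho+t)-\mL_{\mS}(\rho)=\frac n2\ln\frac{g(t)}{\wh h(t)},
\end{equation}
where $g(t)=|\det(I-tM)|^{2/n}$ and $\wh h(t)=\|(I-tM)e\|^2/\|e\|^2=1-2\wh m_1t+\wh m_2t^2$. Thus the data enter only through $\wh m_1$ and $\wh m_2$. We compare both $g$ and $\wh h$ with the deterministic quadratic
\[
h(t)=n^{-1}\|I-tM\|_F^2=1-2m_1t+m_2t^2 .
\]

\csection{CONCLUDING REMARKS}

The asymptotic normality of the subnetwork QMLE reduces to the behavior of two scalars and one determinant inequality. Besides shortening the proof and removing (C1), this route avoids two unsupported steps in the original argument. First, the proof of Lemma 3 in LWLW uses $E(\varepsilon_i^2-\sigma^2)^4<\infty$, an eighth moment that the theorem does not assume. Second, $\mL_{\mS}$ need not be concave. If the subnetwork is a directed path, then $g\equiv1$, and $n^{-1}$ times \eqref{ratio} tends to $-\frac12\ln\{1+t^2/(1-\rho^2)\}$. For $\rho\ne0$ this function is not concave on the parameter range.

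One question remains open. LWLW report good numerical results on real networks that violate (C3). In our proof the boundary inequalities (C3.1) and (C3.2) enter only through Lemma 2. Any weaker condition that yields this lemma for the three matrices used in Appendix A.2 would therefore give the same limit.

\scsection{REFERENCES}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Aldaz, J. M. (2009), ``Self-improvement of the inequality between arithmetic and geometric means,'' {\it Journal of Mathematical Inequalities}, 3, 213--216.
\item Hall, P. and Heyde, C. C. (1980), {\it Martingale Limit Theory and Its Application}, Academic Press.
\item Hillier, G. and Martellosio, F. (2018), ``Exact and higher-order properties of the MLE in spatial autoregressive models, with applications to inference,'' {\it Journal of Econometrics}, 205, 402--422.
\item Janson, S. (1997), {\it Gaussian Hilbert Spaces}, Cambridge University Press.
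\item Kelejian, H. H. and Prucha, I. R. (2001), ``On the asymptotic distribution of the Moran $I$ test statistic with applications,'' {\it Journal of Econometrics}, 104, 219--257.
\item Lee, L.-F. (2004), ``Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models,'' {\it Econometrica}, 72, 1899--1925.
\item Lee, L.-F. and Yu, J. (2016), ``Identification of spatial Durbin panel models,'' {\it Journal of Applied Econometrics}, 31, 133--162.
\item Lewbel, A., Qu, X., and Tang, X. (2019), ``Social networks with misclassified or unobserved links,'' working paper.
\item Li, W. and Lunde, R. (2026), ``Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons,'' arXiv:2610.40630.
\item Li, X., Wang, F., Lan, W., and Wang, H. (2023), ``Subnetwork estimation for spatial autoregressive models in large-scale networks,'' arXiv:2306.04093.
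\item Liu, T., Xu, X., and Lee, L.-F. (2022), ``Consistency without compactness of the parameter space in spatial econometrics,'' {\it Economics Letters}, 210, 110224.
\item Martellosio, F. (2022), ``Non-identifiability in network autoregressions,'' arXiv:2011.11084.
\item van de Geer, S. (2000), {\it Empirical Processes in M-Estimation}, Cambridge University Press.
\end{list}

\newpage
\scsection{APPENDIX}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\scsection{Appendix A: Technical Proofs}
\scsubsection{Appendix A.1: Three Lemmas}

The estimator is scale invariant, so we take $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$, $N$ or $t$.

The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence $\|W\|^2\le C_{\max}$ by (C2). It follows that the matrices $W_{ij}$, $(I-\rho W_{ii})^{-1}$ and $M$ all have norm at most $C$.

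The variables $\varepsilon_i^2-1$ and $\varepsilon_i\varepsilon_j$ $(i<j)$ are centered and uncorrelated. So a quadratic form in the errors with matrix $B=(b_{ij})$ has mean $\tr(B)$ and variance
\begin{equation}\label{var}
\|B\|_F^2+\tr(B^2)+(\kappa-3)\sum_ib_{ii}^2\le C\|B\|_F^2 .
\end{equation}

\begin{lemma}\label{gap}
There is a constant $c>0$ such that, for all large $n$, we have $h(t)-g(t)\ge ct^2$ whenever $|\rho+t|\le1$.
\end{lemma}

{\sc Proof of Lemma \ref{gap}.} Write $V=W_{11}$, $r=\rho+t$ and $P_r=(I-rV)^\top(I-rV)$. We show that $h(t)-g(t)$ controls the distance from $P_r$ to a multiple of $P_\rho$, and then bound that distance from below.

{\sc Step 1.} Let $s_1,\dots,s_n\le C$ be the singular values of $H=I-tM$, and let $\bar s$ be their average. The arithmetic--geometric mean inequality gives $g(t)\le\bar s^2$, so $h(t)-g(t)\ge n^{-1}\sum_i(s_i-\bar s)^2$. Hence the matrix $D=P_r-\bar s^2P_\rho=(I-\rho V)^\top(H^\top H-\bar s^2I)(I-\rho V)$ satisfies
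\begin{equation}\label{upper}
\|D\|_F^2\le C\sum_i(s_i^2-\bar s^2)^2\le Cn\{h(t)-g(t)\}.
\end{equation}

{\sc Step 2.} Let $J$ be the set of pairs $(i,j)$ with $i,j\le n$ and $a_{ij}+a_{ji}>0$. It contains no diagonal pair, and $|J|\le2C_{\max}n$. Summing $P_r$ over the diagonal and over $J$ gives
\[
\alpha_r:=n^{-1}\tr(P_r)=1+zr^2,\qquad \beta_r:=-n^{-1}\sum_{J}(P_r)_{ij}=2xr-yr^2,
\]
where $x=n^{-1}{\bf1}^\top V{\bf1}$, $y=n^{-1}\sum_J(V^\top V)_{ij}$ and $z=n^{-1}\|V\|_F^2$. Since $V$ is nonnegative with row sums at most one, we have $y\ge0$ and $y+z\le n^{-1}\|V{\bf1}\|^2\le x\le1$. Now consider the identity
\[
\alpha_\rho(\beta_r-\bar s^2\beta_\rho)-\beta_\rho(\alpha_r-\bar s^2\alpha_\rho)=t\,\{2x-2xzr\rho-y(r+\rho)\}.
\]
Each parenthesis on the left is $\pm n^{-1}$ times a sum of $O(n)$ distinct entries of $D$. By the Cauchy--Schwarz inequality, the left side is at most $Cn^{-1/2}\|D\|_F$ in absolute value. Because $|r|\le1$ and $2|\rho|\le1+|\rho|$, the expression in braces is at least $2x-(1+|\rho|)(z+y)\ge(1-|\rho|)x$. Together with \eqref{upper}, this gives $x^2t^2\le C\{h(t)-g(t)\}$. Finally, $x\ge z\ge c_{\min}m_2$, and $\liminf2m_2\ge\sigma_{2\mS}^2>0$ because $\tr(M^2)\le\|M\|_F^2$. \hfill$\Box$

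\begin{lemma}\label{cut}
For nonrandom $n\times n$ matrices $B$ with $\|B\|\le C$, we have $e^\top Be=\mE_1^\top B\mE_1+o_p(\sqrt n)$.
\end{lemma}

{\sc Proof of Lemma \ref{cut}.} Let $K_1=\rho W_{12}(I-\rho W_{22})^{-1}$ and $K_2=\rho W_{21}(I-\rho W_{11})^{-1}$. Then $\|K_i\|\le C$, and (C3) gives $\|K_1K_2\|\le|\rho|$ and $\|K_i\|_F=o(n^{1/4})$. With $f=(I-\rho W_{22})\mY_2$, model \eqref{model} reads $e=\mE_1+K_1f$ and $f=\mE_2+K_2e$. Eliminating $f$ gives
\[
u:=e-\mE_1=GK_2\mE_1+G\mE_2,\qquad G=(I-K_1K_2)^{-1}K_1,
\]
where $\|G\|_F\le\|K_1\|_F/(1-|\rho|)=o(n^{1/4})$.

We may assume that $B$ is symmetric, so that $e^\top Be-\mE_1^\top B\mE_1=u^\top Bu+2\mE_1^\top Bu$. For the first term, $E|u^\top Bu|\le C\|G\|_F^2=o(\sqrt n)$. Next, $\mE_1^\top Bu$ is a quadratic form in $\mE$. Its mean satisfies $|\tr(BGK_2)|\le C\|G\|_F\|K_2\|_F=o(\sqrt n)$. By \eqref{var}, its variance is at most $C\|G\|_F^2=o(n)$. \hfill$\Box$

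\medskip
The last lemma uses the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in the following form. For each $n$, let $\xi_1,\dots,\xi_n$ be martingale differences with respect to $\mathcal F_i=\sigma(\varepsilon_1,\dots,\varepsilon_i)$. Suppose that the $\xi_i^2$ are uniformly integrable over $i$ and $n$, which implies the Lindeberg condition. If $n^{-1}\sum_iE(\xi_i^2\mid\mathcal F_{i-1})\to_ps^2$ for a constant $s^2\ge0$, then $n^{-1/2}\sum_i\xi_i\to_dN(0,s^2)$.

\begin{lemma}\label{clt}
Let $Q=\mE_1^\top(M-m_1I)\mE_1$. Then $Q/\sqrt n\to_dN(0,\sigma_{1\mS}^2)$.
\end{lemma}

{\sc Proof of Lemma \ref{clt}.} Let $T$ be the strictly lower triangular part of $M+M^\top$. Put $\zeta=T\mE_1$ and $b=(b_i)$ with $b_i=M_{ii}-m_1$. Since $\sum_ib_i=0$, $Q$ is the sum of the martingale differences $\xi_i=b_i(\varepsilon_i^2-1)+\varepsilon_i\zeta_i$.

Each row of $T$ has norm at most $2\|M\|$. Applying \eqref{var} to the quadratic form $\zeta_i^2$ therefore gives $E(\varepsilon_i\zeta_i)^4=\kappa E\zeta_i^4\le C$. Also $|b_i|\le C$, and the variables $(\varepsilon_i^2-1)^2$ are identically distributed and integrable. Hence the $\xi_i^2$ are uniformly integrable. Next,
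\begin{equation}\label{cond}
\sum_iE(\xi_i^2\mid\mathcal F_{i-1})=(\kappa-1)\|b\|^2+2E(\varepsilon_1^3)\,b^\top T\mE_1+\|T\mE_1\|^2 .
\end{equation}
By \eqref{var}, this has mean $\var(Q)=n\sigma_{1\mS}^2+o(n)$, and its variance is at most $C\|T\|^2(\|b\|^2+\|T\|_F^2)\le Cn\|T\|^2$.

It remains to bound $\|T\|$. The absolute row sums of $M=\sum_{j\ge0}\rho^jW_{11}^{j+1}$ are at most $1/(1-|\rho|)$, and its absolute column sums are at most $\sqrt n\|M\|$. So the matrix $M_+=(|M_{ij}|)$ satisfies $\|M_+\|^2\le C\sqrt n$. The entries of $T$ are dominated in absolute value by those of $M_++M_+^\top$, so $\|T\|^2\le C\sqrt n$ as well. Thus $n^{-1}$ times \eqref{cond} tends to $\sigma_{1\mS}^2$ in probability, and the martingale central limit theorem applies. \hfill$\Box$

\scsubsection{Appendix A.2: Proof of Theorem \ref{main}}

Apply Lemma \ref{cut} with $B=I$, $M^\top M$ and $M-m_1I$. Using \eqref{var} for the first two and Lemma \ref{clt} for the third, we obtain $\|e\|^2/n\to_p1$ and
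\begin{equation}\label{two}
\wh m_2-m_2\to_p0,\qquad \sqrt n(\wh m_1-m_1)\to_dN(0,\sigma_{1\mS}^2).
\end{equation}
Let $\delta=4|\wh m_1-m_1|/c=O_p(n^{-1/2})$. We work on the event that $e\neq0$, $|\wh m_2-m_2|\le c/2$, $\delta<1-|\rho|$ and $\delta\|M\|\le1/2$. Its probability tends to one.

{\sc Step 1.} Suppose that $|\rho+t|\le1$ and $g(t)\ge\wh h(t)$. Then Lemma \ref{gap} gives
\[
ct^2\le h(t)-\wh h(t)=2t(\wh m_1-m_1)-t^2(\wh m_2-m_2),
\]
so $|t|\le\delta$. In particular, any zero of $\wh h$ in the parameter range would have $|t|\le\delta$. There is no such zero, because $I-tM$ is invertible for $|t|\le\delta$. Hence $g/\wh h$ is continuous and attains its maximum, which is at least $g(0)/\wh h(0)=1$. By \eqref{ratio}, $\wh\rho_{\mS}$ exists, and every choice of it has $\wh t:=\wh\rho_{\mS}-\rho\in[-\delta,\delta]$.

{\sc Step 2.} The maximum is interior, so the derivative of \eqref{ratio} vanishes at $\wh t$. That is,
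\[
\wh m_1-\wh t\,\wh m_2=\wh h(\wh t)\,n^{-1}\tr\{M(I-\wh tM)^{-1}\}
=\big(1-2\wh m_1\wh t+\wh m_2\wh t^{\,2}\big)\big\{m_1+\wh t\,\tr(M^2)/n+O(\wh t^{\,2})\big\}.
\]
Since $|\wh m_1|\le\|M\|$ and $\wh m_2\le\|M\|^2$, this rearranges to
\begin{equation}\label{foc}
\wh m_1-m_1=\wh t\,\big\{\wh m_2+\tr(M^2)/n-2m_1\wh m_1+O(|\wh t|)\big\}.
\end{equation}
By \eqref{two} and Step 1, the expression in braces tends to $\sigma_{2\mS}^2$ in probability. The theorem now follows from \eqref{two} and Slutsky's theorem. \hfill$\Box$

\scsection{Appendix B: The Constant in Condition (C3)}

Suppose that $c_{\min}$ in (C3) were allowed to tend to zero. The following example then satisfies (C1)--(C3) but violates the conclusion of the theorem. So the convention in Section 2.2 is needed for the original statement, and not only for our proof.

{\sc The network.} Take standard normal errors, $\rho=0.9$ and $n=2^k$ with $k\ge3$. The subnetwork consists of an undirected cycle on $n/2$ nodes and of $n/2$ {\it outer} nodes. The unsampled part consists of a complete binary tree with $n^2/2$ leaves, a directed path on $L$ nodes, and a {\it hub}. Each tree node follows its parent, the root follows the first node of the path, and the last node of the path follows the hub. The hub follows all other nodes, and one cycle node also follows the hub. The tree has $n/2$ disjoint subtrees with $n$ leaves each. We assign one to each outer node, which follows exactly its leaves.

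{\sc The conditions.} Condition (C2) holds with $C_{\max}=3$. Condition (C3.2) holds because $\|W_{12}\|_F^2=1/2+1/9$ and $\|W_{21}\|_F=\sqrt n/(N-1)$. The chain is irreducible, and it has closed walks of lengths 2 and 3 through the hub.

Now fix $n$ and let $L\to\infty$. An excursion from the hub has mean length $\{1+o(1)\}N/2$. It visits each path node at most once, and its expected number of visits to the tree and the subnetwork tends to zero. Hence $\pi^\top\pi\le\max_i\pi_i\le3/N$ for large $L$. Moreover $\|W_{ii}^j\|^2\le\min(3^j,N)$, so dominated convergence in the Neumann series gives $\|(I-\rho W_{ii})^{-1}\|=o(\sqrt N)$. That is, $Nc_{\min}\to\infty$. Thus (C1) and (C3.1) hold once $L=L(n)$ is large enough.

The matrix $W_{11}$ arises by shrinking one row of a symmetric nonnegative matrix of norm one, so $\|M\|\le10$. Changing one row does not affect the limits of the normalized traces. Let $X$ equal $0$ with probability $1/2$, and the cosine of a uniform angle otherwise. This is the limiting spectral distribution of the symmetric matrix. Therefore $\sigma_{1\mS}^2=\sigma_{2\mS}^2=2\var\{X/(1-\rho X)\}>0$ and $m_1\to E\{X/(1-\rho X)\}>0$.

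{\sc The conclusion fails.} Suppose that $\sqrt n(\wh\rho_{\mS}-\rho)=O_p(1)$. Then \eqref{foc} holds with probability tending to one, so $\wh m_1-m_1=O_p(n^{-1/2})$. The absolute row sums of $(I-\rho W)^{-1}$ are at most 10, so $Ee_i^2\le C$ for all $i$. Consequently $\Phi=n^{-1/2}e^\top(M-m_1I)e$ is $O_p(1)$. Every quadratic polynomial in Gaussian variables satisfies $E\Phi^4\le81(E\Phi^2)^2$ (Janson, 1997, Chapter 5). The Paley--Zygmund inequality then gives $P(\Phi^2\ge E\Phi^2/2)\ge1/324$, and hence $E\Phi=O(1)$.

On the other hand, $EQ=0$, the matrix $M$ vanishes outside the cycle block, and on the cycle $e$ differs from $\mE_1$ in only one coordinate. Thus
\[
E\Phi=O(1)-m_1n^{-1/2}\sum_{i\ {\rm outer}}(Ee_i^2-1).
\]
For an outer node, $e_i=\sum_{j\ge0}\rho^j(W^j\mE)_i$. In this sum $\varepsilon_i$ has coefficient at least $1$, and the error at the top of the assigned subtree has coefficient at least $\rho^{k+1}$. So $Ee_i^2-1\ge\rho^{2k+2}$, and $E\Phi\le O(1)-m_1\rho^2(\sqrt2\rho^2)^k/2$. Since $\sqrt2\rho^2>1$, this tends to $-\infty$, which is a contradiction.

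\end{document}
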